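\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Obs}{\mathsf{P}}

\begin{document}

\title{Learning Mixed Membership Models with Unknown Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a sharp condition under which data determine the concentration of a Dirichlet mixed membership model with $k$ components. Define the rank of a variable as the affine dimension of its $k$ component distributions. The concentration is identifiable whenever these ranks sum to at least $3k-2$, and $3k-3$ is insufficient for every $k\ge2$. The variables may have arbitrary and different types, and the components need not be generic or linearly independent. Above this threshold, all parameters are identifiable if every two components differ in $2k-3$ variables, which is also optimal. Under slightly stronger separation, we obtain an estimator for $p$ categorical variables with error $O(\sqrt{\log p/n})$ from $n$ samples and cost linear in $p$.
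\end{abstract}

\section{Introduction}

In a mixed membership model, each individual has a Dirichlet distributed vector of weights over $k$ hidden components, and each of $p$ variables is drawn from the resulting mixture. Such models describe survey responses \cite{Woodbury,Erosheva}, genotypes \cite{Pritchard}, and text \cite{Blei}. The sum $\alpha_0$ of the Dirichlet parameters, called the concentration, measures how mixed the individuals are. At $\alpha_0=0$ everyone belongs to a single component, and the model is a latent class model.

Moment methods learn these models by correcting the observed moments so that they become the moments of a latent class model \cite{Anandkumar,Zhao}. Tan and Mukherjee \cite{Tan} make this approach scale linearly in $p$ by tying small tensor factorizations to a common set of anchor variables. Do et al.\ \cite{Do} extend the correction to moments of every order. This gives access to the uniqueness theory of latent class models, which is well developed \cite{Kruskal,Allman,Tahmasebi,Gordon,Lovitz}.

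Two difficulties remain. The first is that the correction depends on $\alpha_0$, which is itself unknown. Distant components with heavy mixing can produce exactly the same data as closer components with light mixing. Uniqueness of a tensor decomposition does not exclude this, because the two explanations lead to different tensors. For latent Dirichlet allocation the issue was recently settled: $2k$ words per document identify the concentration, and $2k-1$ do not \cite{Geometry}.

The second difficulty is that survey items and genetic markers, unlike words, are not exchangeable. The argument of \cite{Geometry} uses Hankel moment matrices, whose entries come from repeated draws of the same variable. If each variable is observed once and has its own parameters, even the variance of its conditional mean is unobserved. Gu et al.\ \cite{Gu} single out identifiability in this setting as much harder than for topic models. Available guarantees use full-rank conditions \cite{Tan}, groups of variables that share a latent assignment \cite{Gu}, or individuals who belong to a single component \cite{Chen}.

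In this paper, we resolve both difficulties with one counting condition. Let the total rank of a model be the sum, over its variables, of the affine dimension of the $k$ component distributions. We prove that total rank $3k-2$ identifies the concentration at every parameter value, and that $3k-3$ does not (Theorems~\ref{thm:main} and~\ref{thm:sharp}). In particular, any $3k-2$ variables that depend on the components at all are enough. The proof has two ingredients. One is a way to manufacture repeated measurements from the linear relations that two competing models share. The other is a positivity property of moments that have been corrected with too small a concentration. As a consequence, a model above the threshold is identifiable exactly when its latent class model is, and it suffices that every two components differ in $2k-3$ variables (Theorem~\ref{thm:components}). We also give an estimator that keeps the linear scaling of \cite{Tan} and attains the parametric rate, with neither $\alpha_0$ as an input nor full-rank anchors (Theorem~\ref{thm:rate}).

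\section{Preliminaries}

\paragraph{Notations}
Coordinate vectors and matrices are set in bold, $[k]=\{1,\dots,k\}$, and $\bm{1}$ is the all-ones vector. Square roots of vectors and the division $\oslash$ act entrywise. The pseudoinverse of $\bm{H}$ is $\bm{H}^+$. A \emph{test function} is a bounded measurable function of one observed variable.

\paragraph{Polynomial basics}
For a finite-dimensional real vector space $W$, let $\Sym(W)$ be the ring of polynomials on the dual space $W^*$, so that the elements of $W$ are the linear forms. A linear functional on $\Sym(W)$ is a sequence of symmetric tensors, one of each order. By polarization, it is determined by its values on the powers $w^m$. Given subspaces $W_1,\dots,W_p$ of $W$, we write
\[
\Obs=\spn\Big\{\prod_{j\in J}w_j:\ J\subseteq[p],\ w_j\in W_j\Big\}
\]
and call its elements \emph{observable} polynomials. The empty product is $1$.

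\section{Learning through Corrected Moments}

\subsection{Generalized Dirichlet latent variable models}
We work with the generalized Dirichlet latent variable model (GDLM) of \cite{Zhao,Tan}, and put no parametric restriction on the components. For $j\in[p]$ and $h\in[k]$, let $\theta_{jh}$ be a probability distribution on the sample space of variable $j$. An observation is generated by
\[
\bm{x}\sim\mathrm{Dir}(\bm{\alpha}),\qquad
y_j\mid\bm{x}\ \sim\ \sum_{h=1}^k x_h\theta_{jh}\quad\text{independently for }j\in[p].
\]
Write $\bm{\alpha}=\alpha_0\bm{\pi}$, where $\bm{\pi}$ is a probability vector with positive entries. We allow $\alpha_0=0$, meaning that $\bm{x}$ is the $h$-th vertex of the simplex with probability $\pi_h$. In that case the observation has the \emph{latent class distribution} $\sum_h\pi_h\bigotimes_j\theta_{jh}$. A GDLM is \emph{identifiable} if every GDLM with at most $k$ components and the same distribution has the same $k$, $\alpha_0$, $\bm{\pi}$, and $\theta$, up to relabeling.

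Our conditions involve three quantities:
\begin{itemize}
\item The \emph{total rank} is $R=\sum_j\rho_j$, where $\rho_j=\dim\spn\{\theta_{j1},\dots,\theta_{jk}\}-1$. For binary data, $R$ counts the variables whose success probabilities are not the same in all components.
\item The \emph{dimension} $D$ is the affine dimension of the $k$ profiles $(\theta_{1h},\dots,\theta_{ph})$. Thus $D\le k-1$.
\item The \emph{separation} is $\Delta=\min_{g\ne h}|\{j:\theta_{jg}\ne\theta_{jh}\}|$. Thus $\Delta\le R$.
\end{itemize}

\subsection{Moment-based estimators}
\label{sec:estimators}
A test function $b$ of variable $j$ satisfies $\E[b(y_j)\mid\bm{x}]=\phi(b)^\top\bm{x}$, where $\phi(b)_h=\int b\,d\theta_{jh}$. More generally, any linear map $\phi:W\to\R^k$ defines points $z_h\in W^*$ and a moment functional $\cM$ on $\Sym(W)$ by
\begin{align}
w(z_h)=\phi(w)_h,\qquad \cM[w_1\cdots w_m]=\E\prod_{i=1}^m\phi(w_i)^\top\bm{x}. \label{eq:moments}
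\end{align}
If the $w_i$ are test functions of distinct variables, this is a cross-moment of the data.

For a trial concentration $\beta\ge0$, define the \emph{corrected moments} $\cL_\beta$ by $\cL_\beta[1]=1$ and
\begin{align}
\cM[w_1\cdots w_m]=\sum_{\sigma}\frac{\beta^{|\sigma|-1}}{(\beta+1)\cdots(\beta+m-1)}
\prod_{B\in\sigma}(|B|-1)!\ \cL_\beta\Big[\prod_{i\in B}w_i\Big], \label{eq:correct}
\end{align}
where $\sigma$ ranges over the set partitions of $[m]$. The one-block partition has a positive coefficient, so \eqref{eq:correct} determines $\cL_\beta$ recursively. Three consequences will be used repeatedly:
\begin{itemize}
\item $\cL_\beta[w_1\cdots w_m]$ is a linear combination of the products $\prod_{B\in\sigma}\cM[\prod_{i\in B}w_i]$. The coefficients are fixed rational functions of $\beta$ with no poles on $[0,\infty)$.
\item Two moment functionals agree on $\Obs$ if and only if their corrections at a common $\beta$ agree on $\Obs$.
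\item If $\cM[w]=0$, then $\cL_\beta[w]=0$ and $\cL_\beta[w^2]=(\beta+1)\cM[w^2]$.
\end{itemize}

To describe the dependence on $\beta$, let $\bm{O}$ be a $k$-by-$(k-1)$ matrix with orthonormal columns orthogonal to $\sqrt{\bm{x}}$. Define a functional $\Omega_{\bm{x}}$ by
\[
\Omega_{\bm{x}}[w^m]=\tr\big(\bm{A}_{\bm{x}}(w)^m\big)\quad(m\ge0),\qquad
\bm{A}_{\bm{x}}(w)=\bm{O}^\top\diag(\phi(w))\,\bm{O}.
\]
It depends on $\bm{O}$ only through $\bm{O}\bm{O}^\top=\bm{I}-\sqrt{\bm{x}}\sqrt{\bm{x}}^\top$, so it is continuous in $\bm{x}$ on the closed simplex.

\begin{lemma}
\label{lem:moments}
For every $f\in\Sym(W)$,
\begin{align}
\cL_{\alpha_0}[f]=\sum_{h=1}^k\pi_hf(z_h). \label{eq:atoms}
\end{align}
If $\alpha_0>0$, then also
\begin{align}
\frac{\partial}{\partial\beta}\big(\beta\cL_\beta[f]\big)\Big|_{\beta=\alpha_0}=\sum_{h=1}^kf(z_h)-\E\,\Omega_{\bm{x}}[f]. \label{eq:derivative}
\end{align}
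\end{lemma}
The derivation is in Appendix~\ref{sec:appendix}. Identity \eqref{eq:atoms} is known. In orders two and three it gives the estimators of \cite{Anandkumar,Zhao,Tan} up to scale, and in general it is the correspondence of \cite{Do}.

\subsection{The unknown concentration}
By \eqref{eq:atoms}, the quadratic form $g\mapsto\cL_\beta[g^2]$ has rank at most $k$ when $\beta=\alpha_0$. We will show that for $\beta<\alpha_0$ it is positive definite on a large space of polynomials. A competing model with concentration $\beta$ therefore needs many components. Locating a nuisance parameter by the singularity of a moment matrix goes back to Lindsay \cite{Lindsay}, and is also the approach of \cite{Geometry}. Our task is to find a space on which positivity holds and whose squares are controlled by the data, although no variable is repeated.

\section{An efficient algorithm}
In this section the variables are categorical, $k\ge2$ is given, and $\alpha_0>0$ is unknown. We regard $\theta_{jh}$ as a probability vector, and let $\bm{b}_{ij}$ be the indicator vector of the $j$-th response of individual $i\in[n]$.

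\subsection{Anchor variables}
Call $A\subseteq[p]$ an \emph{anchor set} if the model restricted to $A$ has total rank at least $3k-2$ and separation at least $2k-1$. The profiles on $A$ may be linearly dependent, and may even lie on a line.

Random anchors suffice when every two components differ in at least a fraction $\gamma$ of the variables. Draw $A$ uniformly with $|A|\ge8(k+\log(k^2/\delta))/\gamma$, assuming $p$ is at least this large. By the Chernoff bound, a given pair differs in fewer than $4k$ anchors with probability at most $e^{-\gamma|A|/8}\le\delta/k^2$. Hence $A$ is an anchor set with probability at least $1-\delta$.

\subsection{Proposed approach}
Let $\vartheta=(\alpha_0,\bm{\pi},(\theta_{jh})_{j\in A,h\in[k]})$ collect the anchor parameters, and let $P(\vartheta)$ be the probability table of $\bm{y}_A$. We fit $\vartheta$ over the compact set $\Theta$ in which $\alpha_0\in[0,\infty]$ and all probability vectors range over closed simplices. Here $\alpha_0=\infty$ means $\bm{x}=\bm{\pi}$. By \eqref{eq:correct} and \eqref{eq:atoms}, $P$ is continuous on $\Theta$.

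The other variables then satisfy linear equations. Let $\bm{H}(\vartheta)$ have entries $H_{ch}=\E[x_h1\{\bm{y}_A=c\}]$, with one row for each cell $c$ of the table. For $j\notin A$, the joint table $\bm{F}_j$ of $(y_j,\bm{y}_A)$ is
\begin{align}
\bm{F}_j=[\theta_{j1},\dots,\theta_{jk}]\,\bm{H}(\vartheta)^\top. \label{eq:regress}
\end{align}
Algorithm~\ref{alg:fit} solves the empirical version of \eqref{eq:regress}. All variables inherit their labels from one fit, so there are no permutations to match.

\begin{algorithm}[htb]
\caption{Fit $(\bm{y}_1,\dots,\bm{y}_n,k,A)$}
\label{alg:fit}
\begin{algorithmic}
\STATE $\widehat P\leftarrow$ empirical table of the anchor variables
\STATE $\widehat\vartheta\leftarrow$ a point of $\Theta$ that minimizes $\|P(\cdot)-\widehat P\|_2$ to within $n^{-1/2}$
\STATE $\bm{\Psi}\leftarrow\bm{H}(\widehat\vartheta)^+$
\FOR{{\bf each} $j\notin A$ and $h\in[k]$}
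\STATE $\widehat\theta_{jh}\leftarrow$ Euclidean projection of $\frac1n\sum_{i=1}^n\Psi_{h,\bm{y}_{iA}}\bm{b}_{ij}$ onto the simplex
\ENDFOR
\STATE {\bf return} $\widehat\vartheta$ and all $\widehat\theta_{jh}$
\end{algorithmic}
\end{algorithm}

\paragraph{Efficiency}
With a bounded number of categories, the loop takes $O(npk)$ operations and runs in parallel over $j$. The anchor fit is a semialgebraic optimization problem whose size does not depend on $p$. We do not claim that it can be solved in time polynomial in $k$.

\section{Provable Guarantees}
We first identify the concentration, then the components, and then bound the error of Algorithm~\ref{alg:fit}. The first two results allow variables of any type.

\subsection{Sufficient conditions for identifying the concentration}

\begin{theorem}
\label{thm:main}
Suppose that two GDLMs have the same distribution and concentrations $\alpha_0>\alpha_0'\ge0$, where primes refer to the second model. Then
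\begin{align}
\sum_{j=1}^p\max(\rho_j,\rho_j')\le2(k'-1)+D. \label{eq:main}
\end{align}
Consequently, if a GDLM with $k$ components has total rank at least $3k-2$, then every GDLM with at most $k$ components and the same distribution has the same concentration.
\end{theorem}

The proof uses three lemmas. The first produces observable squares. It is an elementary relative of results on spaces spanned by products of linear forms, see e.g.\ \cite{Ardila}.

\begin{lemma}
\label{lem:squares}
Let $W=W_1+\dots+W_p$. There are a subspace $U\subseteq W$, an element $t\in U$ that is nonzero if $U\ne0$, and an integer $r\ge0$ such that
\[
G=\spn\big(\{1\}\cup\{ut^a:\ u\in U,\ 0\le a<r\}\big)
\]
has the following properties:
\begin{enumerate}
\item[(i)] $\dim G=1+r\dim U$ and $G\cap W=U$;
\item[(ii)] $gg'\in\Obs$ and $wg\in\Obs$ for all $g,g'\in G$ and $w\in W$;
\item[(iii)] $\sum_j\dim W_j\le\dim W+2r\dim U$.
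\end{enumerate}
\end{lemma}
\begin{proof}
Assume $W\neq0$. Say that $w$ has \emph{strength} at least $s$ if $w\in\sum_{j\notin J}W_j$ for every $J\subseteq[p]$ with $|J|<s$. We first observe that
\begin{align}
w_1\cdots w_m\in\Obs\quad\text{if each $w_i$ has strength at least $i$.} \label{eq:expand}
\end{align}
Indeed, by induction $w_1\cdots w_{m-1}$ is a sum of products that each use $m-1$ distinct indices. For each such product, expand $w_m$ in the subspaces whose indices are still unused.

For $\eta\in W^*$, let $s(\eta)$ be the number of $j$ such that $\eta$ is not identically zero on $W_j$. Choose a basis $\eta_1,\dots,\eta_\ell$ of $W^*$ greedily, with $\eta_i$ minimizing $s(\eta)$ outside $\spn\{\eta_1,\dots,\eta_{i-1}\}$. The values $s_i=s(\eta_i)$ satisfy $1\le s_1\le\dots\le s_\ell$. Let $e_1,\dots,e_\ell$ be the dual basis of $W$.

The element $e_i$ has strength at least $s_i$. Otherwise some $\eta$ with $\eta(e_i)\ne0$ vanishes on all $W_j$ with $j$ outside a set of fewer than $s_i$ indices. This $\eta$ lies outside $\spn\{\eta_1,\dots,\eta_{i-1}\}$ and contradicts the choice of $\eta_i$.

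Set $U=\spn\{e_i:s_i\ge2\}$ and $r=\lfloor s_\ell/2\rfloor$. Take $t=e_\ell$ if $U\neq0$, in which case $r\ge1$, and $t=0$ otherwise. Property (i) is immediate. Elements of $W$ have strength at least $1$, elements of $U$ have strength at least $2$, and $t$ has strength at least $2r$. Thus (ii) follows from \eqref{eq:expand} by placing the factors $t$ last. Finally, the restrictions of the $\eta_i$ to $W_j$ span $W_j^*$, so at least $\dim W_j$ of them are nonzero. Summing over $j$ gives
\[
\sum_j\dim W_j\le\sum_is_i\le(\ell-\dim U)+(2r+1)\dim U,
\]
which is (iii).
\end{proof}

The next two lemmas concern the moments \eqref{eq:moments} with $\alpha_0>0$. Choose a basis $t,v_1,\dots,v_q$ of $W$, so that $W^*=\R^{1+q}$ with coordinates $(t,\bm{v})$. Let $I$ be a compact interval containing every $t(z_h)$. Call a polynomial $f(t,\bm{v})$ \emph{admissible} if it has degree at most two in $\bm{v}$ and is nonnegative on $I\times\R^q$. We write $f_2$ for the part of $f$ that is homogeneous of degree two in $\bm{v}$. If $f$ is admissible, so is $f_2$, and $f(\tau,\cdot)$ is convex for each $\tau\in I$.

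\begin{lemma}
\label{lem:sign}
If $f$ is admissible and vanishes at every $z_h$, then $\partial_\beta\cL_\beta[f]\le0$ at $\beta=\alpha_0$. The inequality is strict if $f\ne0$ and the $z_h$ affinely span $\R^{1+q}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moments}, the derivative equals $-\E\,\Omega_{\bm{x}}[f]/\alpha_0$. Choose $\bm{O}$ so that $\bm{\Lambda}=\bm{A}_{\bm{x}}(t)$ is diagonal. Its diagonal entries $\lambda_i$ lie in $I$. Let $v\in\spn\{v_1,\dots,v_q\}$ and $\bm{N}=\bm{A}_{\bm{x}}(v)$. Then
\[
\Omega_{\bm{x}}[(t+\epsilon v)^m]=\sum_i\lambda_i^m+\epsilon m\sum_i\lambda_i^{m-1}N_{ii}
+\frac{\epsilon^2m}{2}\sum_{i,l}N_{il}^2\sum_{a+b=m-2}\lambda_i^a\lambda_l^b+O(\epsilon^3).
\]
Comparing coefficients gives
\[
\Omega_{\bm{x}}[t^a]=\sum_i\lambda_i^a,\qquad
\Omega_{\bm{x}}[t^av]=\sum_i\lambda_i^aN_{ii},\qquad
\Omega_{\bm{x}}[t^av^2]=\sum_{i,l}N_{il}^2\int_0^1(s\lambda_i+(1-s)\lambda_l)^a\,ds.
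\]
Let $\bm{n}_{il}\in\R^q$ collect the $(i,l)$ entries of $\bm{A}_{\bm{x}}(v_1),\dots,\bm{A}_{\bm{x}}(v_q)$. By linearity,
\begin{align}
\Omega_{\bm{x}}[f]=\sum_if(\lambda_i,\bm{n}_{ii})+\sum_{i\ne l}\int_0^1f_2\big(s\lambda_i+(1-s)\lambda_l,\ \bm{n}_{il}\big)\,ds\ \ge\ 0. \label{eq:positive}
\end{align}
This proves the first assertion.

Now suppose that the $z_h$ affinely span and that $\E\,\Omega_{\bm{x}}[f]=0$. By continuity, $\Omega_{\bm{x}}[f]=0$ on the closed simplex. Take $x_g=s$ and $x_h=1-s$ for two indices $g\ne h$. As columns of $\bm{O}$ use the standard unit vectors $\bm{e}_l$ with $l\ne g,h$, together with $\sqrt{1-s}\,\bm{e}_g-\sqrt s\,\bm{e}_h$. Every $\bm{A}_{\bm{x}}(w)$ is then diagonal, and $\Omega_{\bm{x}}[f]=f((1-s)z_g+sz_h)$. Hence $f$ vanishes on every segment $[z_g,z_h]$.

A slice of the polytope $\mathrm{conv}\{z_h\}$ by a hyperplane $t=\tau$ has its vertices on these segments. Since $f$ is convex and nonnegative on the slice, it vanishes there. Thus $f$ vanishes on a polytope with nonempty interior, and $f=0$.
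\end{proof}

\begin{lemma}
\label{lem:positive}
Suppose that the $z_h$ affinely span $\R^{1+q}$. Then $\cL_\beta[f]>0$ for every $0\le\beta<\alpha_0$ and every nonzero admissible $f$.
\end{lemma}
\begin{proof}
The functional $\cL_0=\cM$ is the expectation under a distribution whose support is $\mathrm{conv}\{z_h\}$. This settles $\beta=0$, so let $\beta>0$.

Fix $N$, and let $Q$ be the space of polynomials of degree at most $N$ in $t$ and at most two in $\bm{v}$. Let $X$ be the affine space of functionals $\cL$ on $Q$ with $\cL[1]=1$. Every divisor of a monomial in $Q$ is in $Q$. Hence \eqref{eq:correct} defines a polynomial bijection $T_\beta:X\to X$, sending $\cM$ to $\cL_\beta$, with polynomial inverse. Every curve $\beta\mapsto T_\beta\cM$ solves
\[
\partial_\beta\cL=\Phi_\beta(\cL),\qquad\Phi_\beta=(\partial_\beta T_\beta)\circ T_\beta^{-1}.
\]
Let $K\subset X$ be the closed convex hull of the evaluations at points of $I\times\R^q$. We proceed in three steps.

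\emph{Step 1: if $\cL\in K$, $f\in Q$ is admissible, and $\cL[f]=0$, then $\Phi_\beta(\cL)[f]\le0$.}
When $\cL$ is a finitely supported probability measure on $I\times\R^q$, this is Lemma~\ref{lem:sign} for the Dirichlet parameters given by $\beta$ times its weights.

To describe the other points of $K$, write each $f\in Q$ as $f(t,\bm{v})=F(t;1,\bm{v})$, where $F(t;\cdot)$ is a quadratic form. The functionals $f\mapsto F(\tau;\bm{\xi})$ with $\tau\in I$ and $\|\bm{\xi}\|_2=1$ form a compact set, and each takes the value $1$ at $1+\|\bm{v}\|_2^2$. Their finite nonnegative combinations therefore form a closed cone, which contains $K$. Separating the terms in which the first coordinate of $\bm{\xi}$ is zero, we obtain
\[
\cL=\cN+\cS,\qquad\cS[f]=\sum_{i=1}^mf_2(\tau_i,\bm{u}_i),\quad\tau_i\in I,
\]
where $\cN$ is a finitely supported probability measure on $I\times\R^q$. For our admissible $f$, both $\cN[f]$ and all the $f_2(\tau_i,\bm{u}_i)$ must be zero.

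For a monomial $\mu$, the value $\Phi_\beta(\cL)[\mu]$ is a linear combination of products $\prod_i\cL[\mu_i]$ with $\prod_i\mu_i=\mu$. Such a product involves $\cS$ only when one $\mu_i$ is quadratic in $\bm{v}$, and then the other $\mu_i$ are powers of $t$. So $\Phi_\beta(\cN+\cS)-\Phi_\beta(\cN)$ vanishes on monomials of degree less than two in $\bm{v}$, and depends on $\cN$ only through its $t$-marginal. Let $\cN_0$ be the image of $\cN$ under $(t,\bm{v})\mapsto(t,\bm{0})$. Since $\Phi_\beta(\cN_0)[f_2]=0$,
\[
\Phi_\beta(\cL)[f]=\Phi_\beta(\cN)[f]+\Phi_\beta(\cN_0+\cS)[f_2].
\]
The first term is nonpositive by the finitely supported case. So is the second, because
\[
\cN_0+\cS=\lim_{\epsilon\to0}\Big((1-m\epsilon^2)\,\cN_0+\epsilon^2\sum_{i=1}^m\delta_{(\tau_i,\bm{u}_i/\epsilon)}\Big)
\]
and $f_2$ vanishes on the support of each measure on the right.

\emph{Step 2: $T_\beta T_b^{-1}$ maps $K$ into $K$ for $0<\beta<b$.}
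This is the usual argument for flow invariance \cite{Brezis}. Give $X$ a Euclidean structure. Along a solution $\cL$, let $\widehat\cL$ be the nearest point of $K$ and let $d=\|\cL-\widehat\cL\|$. The affine function $\mathcal{J}\mapsto\langle\widehat\cL-\cL,\mathcal{J}-\widehat\cL\rangle$ is nonnegative on $K$ and zero at $\widehat\cL$. It therefore equals $\mathcal{J}[f]$ for an admissible $f\in Q$ with $\widehat\cL[f]=0$. Step 1 gives $\langle\widehat\cL-\cL,\Phi_\beta(\widehat\cL)\rangle\le0$, and so
\[
\tfrac12\,\partial_\beta(d^2)=\langle\cL-\widehat\cL,\Phi_\beta(\cL)\rangle
\ge\langle\cL-\widehat\cL,\Phi_\beta(\cL)-\Phi_\beta(\widehat\cL)\rangle\ge-Cd^2
\]
on any compact interval of positive $\beta$, for some constant $C$. Thus $e^{2C\beta}d^2$ is nondecreasing. If it is zero at $b$, it is zero below $b$.

\emph{Step 3: strict positivity.}
By the separation theorem, $\cL$ is interior to $K$ if and only if $\cL[f]>0$ for every nonzero admissible $f\in Q$. We claim that $\cL_b$ is interior for all $b<\alpha_0$ close enough to $\alpha_0$. Otherwise there are $b_i\uparrow\alpha_0$ and admissible $f_i$ of unit norm, converging to some $f$, such that $\cL_{b_i}[f_i]\le0\le\cL_{\alpha_0}[f_i]$. In the limit, $\cL_{\alpha_0}[f]=0$ and $\partial_\beta\cL_\beta[f]\ge0$ at $\alpha_0$. This contradicts Lemma~\ref{lem:sign}.

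Choose such a $b$ above $\beta$. The homeomorphism $T_\beta T_b^{-1}$ maps $K$ into $K$, and hence maps interior points to interior points. So $\cL_\beta$ is interior. Since $N$ was arbitrary, the lemma follows.
\end{proof}

For $q=0$, Lemma~\ref{lem:positive} is a statement about Hankel matrices of the kind used in \cite{Geometry}. An analogue on the circle is Suffridge's nesting of the classes of prestarlike functions \cite{Suffridge}. The extra coordinates $\bm{v}$ let us use all of the space $G$ in Lemma~\ref{lem:squares}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two models need not satisfy the same linear relations among their variables, so we work in a space that records both. Let
\[
W_j=\big\{(\phi(b),\phi'(b)):\ b\text{ a test function of variable }j,\ \E\,b(y_j)=0\big\}\subseteq\R^k\times\R^{k'},
\]
and let $W=\sum_jW_j$. We also write $\phi$ and $\phi'$ for the two coordinate projections on $W$. Then $\dim W_j\ge\max(\rho_j,\rho_j')$ and $\dim\phi(W)=D$.

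Put $\beta=\alpha_0'$. The moment functionals of the two models agree on $\Obs$, so $\cL_\beta$ and $\cL_\beta'$ agree on $\Obs$. Take $U$, $t$, $r$, and $G$ from Lemma~\ref{lem:squares}, and consider the symmetric bilinear form
\[
B(w_1,w_2)=\cL_\beta'[w_1w_2]-\cL_\beta[w_1w_2]
\]
on $W$. By (ii), it vanishes on $U\times W$. Diagonalizing it on a complement of $U$ gives
\[
W=U\oplus C_+\oplus C_-,
\]
with $B$ positive definite on $C_+$ and negative semidefinite on $U\oplus C_-$. We bound these two parts separately.

Suppose that $w\in U\oplus C_-$ and $\phi(w)=0$. Then $\cL_\beta[w^2]=0$, so $\sum_h\pi_h'\phi'(w)_h^2=B(w,w)\le0$ by \eqref{eq:atoms}. Thus $\phi'(w)=0$ and $w=0$. So $\phi$ is injective on $U\oplus C_-$, and
\begin{align}
\dim U+\dim C_-\le D. \label{eq:minus}
\end{align}

Next let $g\in G$ and $c\in C_+$. We claim that $\cL_\beta[(g+c)^2]\ge0$, and that $\cL_\beta[g^2]>0$ if $g\ne0$. If $U=0$, then $g$ is constant and the claim follows from the third observation in \S\ref{sec:estimators}. If $U\neq0$, note that $\cL_\beta$ factors through $\Sym(\phi(W))$. Every vector in $\phi(W)$ is orthogonal to $\bm{\pi}$, so only the zero vector is constant. Hence the $k$ points of the first model affinely span $\phi(W)^*$. Extend $\phi(t)\neq0$ to a basis of $\phi(W)$. The image of $g+c$ is affine in the remaining coordinates, so its square is admissible. Moreover, a nonzero $g\in\Sym(U)$ has nonzero image, since $\phi$ is injective on $U$. Lemma~\ref{lem:positive} now proves the claim.

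Suppose that $g+c$ vanishes at all $k'$ points $z_h'$. Since $g^2$ and $gc$ are observable,
\[
0=\cL_\beta'[(g+c)^2]=\cL_\beta[(g+c)^2]+B(c,c).
\]
Both terms on the right are nonnegative, so $c=0$ and then $g=0$. Evaluation at these $k'$ points is therefore injective on $G\oplus C_+$, and
\begin{align}
r\dim U+\dim C_+\le k'-1. \label{eq:plus}
\end{align}
Combining (iii), \eqref{eq:minus}, and \eqref{eq:plus},
\[
\sum_j\dim W_j\le(\dim U+\dim C_-)+2(r\dim U+\dim C_+)\le D+2(k'-1).
\]
This proves \eqref{eq:main}. When both models have at most $k$ components, the right side is at most $3k-3$, whichever of them has the larger concentration.
\end{proof}

Theorem~\ref{thm:main} does not require the components to be identifiable, or even distinct. If competitors may have up to $\bar k\ge k$ components, \eqref{eq:main} shows that total rank $2\bar k+k-2$ suffices. For topic models, $\rho_j=D$ for every word. When $D\ge1$, the bound \eqref{eq:main} then gives $p\le2k'-1$, in agreement with \cite{Geometry}.

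\subsection{Sufficient conditions for identifying the components}

\begin{theorem}
\label{thm:components}
Consider a GDLM with $k\ge2$ components and total rank at least $3k-2$. A GDLM with at most $k$ components has the same distribution if and only if
\begin{align}
\alpha_0'=\alpha_0\quad\text{and}\quad
\sum_h\pi_h'\bigotimes_j\theta_{jh}'=\sum_h\pi_h\bigotimes_j\theta_{jh}. \label{eq:transfer}
\end{align}
If in addition $\Delta\ge2k-3$, the model is identifiable.
\end{theorem}

For the last assertion we use the splitting theorem of \cite{Lovitz}. A finite multiset of vectors \emph{splits} if it can be divided into two nonempty parts whose spans meet only in zero.

\begin{lemma}[Lovitz and Petrov]
\label{lem:split}
Let $E$ be a multiset of at least two nonzero product tensors of order $p\ge2$, and let $d_j$ be the dimension of the span of their $j$-th factors. If $\dim\spn E\le\sum_j(d_j-1)$, then $E$ splits.
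\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:components}]
Expectations of products of test functions determine a joint distribution. By \eqref{eq:correct} and \eqref{eq:atoms}, two GDLMs with equal concentration therefore have the same distribution if and only if they have the same latent class distribution. With Theorem~\ref{thm:main}, this proves the equivalence.

Now assume \eqref{eq:transfer} and $\Delta\ge2k-3$. Split the $k+k'$ product tensors in \eqref{eq:transfer} repeatedly, until no block splits. The spans of the blocks form a direct sum, so the linear relation holds within each block. Comparing total masses shows that each block contains components of both models. A block of size $m$ spans a space of dimension at most $m-1$, so Lemma~\ref{lem:split} gives
\[
\sum_j(d_j-1)\le m-2
\]
for that block. If there were only one block, we would have $R\le2k-2$. Hence there are at least two, and each has size at most $2k-2$. Two tensors in a block then differ in at most $2k-4$ factors. So each block contains exactly one component of the given model, and there are $k$ blocks. Since $k'\le k$, each also contains exactly one competing component. The relation within the block says that the two components and their weights coincide.
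\end{proof}

Theorem~\ref{thm:components} removes the assumption of a known concentration from the correspondence with latent class models. Above the threshold, any uniqueness criterion for those models applies unchanged. A simple special case is that a GDLM is identifiable whenever every two components differ in $3k-2$ variables.

\subsection{Convergence}

\begin{theorem}
\label{thm:rate}
Suppose that the variables are categorical, $k\ge2$, $\alpha_0>0$, and $A$ is an anchor set. There is a constant $C$, depending only on the anchor parameters $\vartheta$, with the following property. If $\delta\in(0,1)$ and $n\ge C\log(2p/\delta)$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:fit} satisfies, after one relabeling of the components,
\[
\|\widehat{\bm{\alpha}}-\bm{\alpha}\|_2+\max_{j,h}\|\widehat\theta_{jh}-\theta_{jh}\|_2\le C\sqrt{\frac{\log(2p/\delta)}{n}}.
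\]
\end{theorem}

Identifiability alone does not give this rate. We also need its infinitesimal form.

\begin{lemma}
\label{lem:regular}
Under the assumptions of Theorem~\ref{thm:rate}, the differential of $P$ at $\vartheta$ is injective, and $\bm{H}(\vartheta)$ has full column rank.
\end{lemma}
\begin{proof}
Restrict the model to $A$. Let $V_j$ be the space of mean-zero functions of anchor $j$, and apply \eqref{eq:moments} to $V=\bigoplus_jV_j$. We use the following interpolation property. Given $h$ and a set $J$ of at most $k$ anchors, there is an observable $f_h$ that uses $k-1$ anchors outside $J$ and satisfies $f_h(z_g)=1\{g=h\}$. Indeed, since $\Delta\ge2k-1$, we can assign to the components $g\ne h$ distinct anchors outside $J$ that separate $g$ from $h$. Multiply affine forms in these anchors that equal $0$ at $z_g$ and $1$ at $z_h$.

Take a direction in the affine hull of the parameter space along which $P$ has zero derivative, and denote derivatives along it by dots. For fixed $\beta$, the observable corrected moments also have zero derivative. Differentiating \eqref{eq:atoms} gives, for observable $f$,
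\begin{align}
\sum_h\Big(\dot\pi_hf(z_h)+\pi_h\langle\nabla f(z_h),\dot z_h\rangle\Big)=\dot\alpha_0\,\partial_\beta\cL_\beta[f]\big|_{\beta=\alpha_0}. \label{eq:tangent}
\end{align}

Since $\dim\phi(V)\le k-1$, the kernel of $\phi$ is spanned by elements $w$ that involve at most $k$ anchors. For such a $w$, choose $f_h$ avoiding these anchors and put $f=wf_h$. The right side of \eqref{eq:tangent} is zero, because $\cL_\beta$ factors through $\phi$. Hence $w(\dot z_h)=0$ for all $h$. Both sides of \eqref{eq:tangent} therefore vanish on the ideal generated by $\ker\phi$, and \eqref{eq:tangent} holds for the observable polynomials of $W=\phi(V)$ with $W_j=\phi(V_j)$.

Apply Lemma~\ref{lem:squares} to this $W$. Property (iii) gives $3k-2\le k-1+2r\dim U$, so $\dim G>k$. Some nonzero $g\in G$ vanishes at every $z_h$. For $f=g^2$, the left side of \eqref{eq:tangent} is zero. As before, the $z_h$ affinely span $W^*$, so Lemma~\ref{lem:sign} gives $\partial_\beta\cL_\beta[g^2]<0$. Thus $\dot\alpha_0=0$.

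Return to $V$, and let $w\in V_j$. Choose two interpolants $f_h$ and $\tilde f_h$ on disjoint sets of anchors, both avoiding $j$. Taking $f=(w-w(z_h))f_h\tilde f_h$ in \eqref{eq:tangent} gives $w(\dot z_h)=0$. Hence every $\dot\theta_{jh}$ is zero. Taking $f=f_h$ then gives $\dot\pi_h=0$, which proves injectivity.

Finally, suppose that $\bm{H}(\vartheta)\bm{c}=\bm{0}$, and adjoin to $V$ an element $w$ with $\phi(w)=\bm{c}$. Then $\cM[wf]=0$ for every observable $f\in\Sym(V)$. By the first observation in \S\ref{sec:estimators}, $\cL_{\alpha_0}[wf]=0$ as well. With $f=f_h$, this reads $\pi_hc_h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Every point of $\Theta$ gives the distribution of a GDLM with at most $k$ components, where $\alpha_0=\infty$ gives a model with one component. By Theorem~\ref{thm:components}, the only points with table $P(\vartheta)$ are the relabelings of $\vartheta$. By compactness, $\vartheta'$ is close to a relabeling whenever $P(\vartheta')$ is close to $P(\vartheta)$. Lemma~\ref{lem:regular} then shows that its distance to that relabeling is at most a constant times $\|P(\vartheta')-P(\vartheta)\|_2$.

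An empirical table has expected Euclidean error at most $n^{-1/2}$, and changing one observation changes this error by at most $\sqrt2/n$. By the bounded differences inequality and a union bound, with probability at least $1-\delta$ the table $\widehat P$ and all the empirical tables $\widehat{\bm{F}}_j$ have error at most
\[
\epsilon=\big(1+\sqrt{\log(p/\delta)}\big)/\sqrt n.
\]
On this event $\|P(\widehat\vartheta)-P(\vartheta)\|_2\le3\epsilon$. For $C$ large enough, we obtain $\|\widehat\vartheta-\vartheta\|_2=O(\epsilon)$ after relabeling. The pseudoinverse is Lipschitz near a matrix of full column rank, so $\bm{\Psi}=\bm{H}(\vartheta)^++O(\epsilon)$. By \eqref{eq:regress} and $\|\widehat{\bm{F}}_j\|_F\le1$, the columns of $\widehat{\bm{F}}_j\bm{\Psi}^\top$ are within $O(\epsilon)$ of the $\theta_{jh}$, uniformly in $j$. Projection onto the simplex does not increase these errors.
\end{proof}

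\section{Results on extremal models}
We now show that the rank threshold in Theorem~\ref{thm:main} and the separation threshold in Theorem~\ref{thm:components} cannot be lowered.

\begin{theorem}
\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $k\ge2$, $k'\ge1$, and let $\bm{\alpha}\in\R^k$ be positive. There is a GDLM with parameter $\bm{\alpha}$, dimension $k-1$, and total rank $2(k'-1)+(k-1)$ whose distribution is also that of a $k'$-component GDLM with concentration $\beta$, for every $0\le\beta<\alpha_0$. For $k'=k$ its total rank is $3k-3$.
\item[(b)] For every $k\ge3$, there are GDLMs with separation $2k-4$ and arbitrarily large total rank that are not identifiable.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take $2k'-1$ binary variables that equal $1$ under component $1$ and $0$ under the other components. Add one variable with categories $2,\dots,k$. It equals $h$ under component $h\ge2$, and has distribution $\bm{u}=(\alpha_2,\dots,\alpha_k)/(\alpha_0-\alpha_1)$ under component $1$. The profiles are affinely independent, and the total rank is $(2k'-1)+(k-2)$. Since $\E[(x_2,\dots,x_k)\mid x_1]=(1-x_1)\bm{u}$, the last variable has distribution $\bm{u}$ and is independent of the others.

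Let $\cL_\beta$ be the corrected moments of the scalar $x_1$. By Lemma~\ref{lem:positive} with $q=0$, this functional is positive on every nonzero polynomial that is nonnegative on $[0,1]$. By Hausdorff's moment theorem, it is integration against a probability measure on $[0,1]$, necessarily with infinite support. Gaussian quadrature gives $k'$ nodes $\tau_h\in(0,1)$ and positive weights $\pi_h'$ that match its moments through order $2k'-1$. Define the second model with concentration $\beta$, weights $\bm{\pi}'$, success probabilities $\tau_h$ for the binary variables, and distribution $\bm{u}$ for the last variable in every component. By \eqref{eq:correct} and \eqref{eq:atoms}, the two models have the same distribution.

For (b), put mass proportional to $\binom{2k-3}{i}$ at $i/(2k-3)$ for $0\le i\le2k-3$. The even indices and the odd indices define two distinct probability measures with $k-1$ atoms each. They agree on polynomials of degree at most $2k-4$, since their difference is a multiple of a finite difference of order $2k-3$. Use either measure for the relative weights of components $1,\dots,k-1$ and for their success probabilities on $2k-4$ binary variables. In both models, give component $k$ weight $1/2$ and success probability $0$ on these variables. Add at least $2k$ variables that equal $1$ under component $k$ and $0$ otherwise. The separation is $2k-4$, and the total rank can be made as large as we like. The two latent class distributions coincide, and hence so do the two GDLMs at any common concentration.
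\end{proof}

For $k=k'\ge3$, the last variable in (a) can be replaced by a nonconstant binary function of itself. This gives $2k$ binary variables, each of rank one, that do not identify $\alpha_0$. So the threshold $2k$ for exchangeable variables does not carry over. For binary data the exact threshold lies between $2k+1$ and $3k-2$. These bounds agree at $k=3$, and we do not know the answer for larger $k$.

\section{Conclusions}
We proved that total rank $3k-2$ is the sharp threshold for identifying the concentration of a Dirichlet mixed membership model. Above it, the model is identifiable exactly when its latent class model is. The main step was to compare two models in a space that records the linear relations of both, and to show that moments corrected with too small a concentration are strictly positive there. The same tools give a parametric rate for an estimator whose cost is linear in the number of variables. Explicit bounds on the constant in that rate, and a faster anchor fit, remain open.

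\appendix
\section{Dirichlet Moments}
\label{sec:appendix}
We prove Lemma~\ref{lem:moments}. The ingredients are classical: Euler's transformation for Dirichlet averages \cite{Carlson}, the identity for Dirichlet means in \cite{Cifarelli}, and the relation between a measure and the interlacing spectra of a matrix and its compression \cite{Kerov}.

For $\alpha_0=0$, identity \eqref{eq:atoms} holds because $\cL_0=\cM$. Let $\alpha_0>0$, and write $\bm{x}=\bm{\gamma}/\bm{1}^\top\bm{\gamma}$ with independent $\gamma_h\sim\mathrm{Gamma}(\alpha_h,1)$. The sum $\bm{1}^\top\bm{\gamma}$ has distribution $\mathrm{Gamma}(\alpha_0,1)$ and is independent of $\bm{x}$. For a positive vector $\bm{a}$ and a bounded function $\psi$ that is homogeneous of degree zero,
\[
\E\big[\psi(\bm{x})(\bm{a}^\top\bm{x})^{-\alpha_0}\big]
=\E\big[\psi(\bm{\gamma})e^{-(\bm{a}-\bm{1})^\top\bm{\gamma}}\big]
=\prod_ha_h^{-\alpha_h}\ \E\,\psi(\bm{x}\oslash\bm{a}).
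\]
The first equality follows by conditioning on $\bm{x}$, and the second by rescaling each $\gamma_h$. Taking $\psi(\bm{\gamma})=(\bm{a}^\top\bm{\gamma}/\bm{1}^\top\bm{\gamma})^{\alpha_0-\beta}$ gives
\begin{align}
\E(\bm{a}^\top\bm{x})^{-\beta}=\prod_ha_h^{-\alpha_h}\ \E\Big(\sum_h\frac{x_h}{a_h}\Big)^{\beta-\alpha_0}. \label{eq:euler}
\end{align}

Set $\bm{a}=\bm{1}-\zeta\phi(w)$ for small $\zeta$. Multiplying \eqref{eq:correct} by $\beta(\beta+1)\cdots(\beta+m-1)$ and applying the exponential formula yields
\begin{align}
\sum_{m\ge1}\frac{\zeta^m}{m}\,\beta\cL_\beta[w^m]=\log\E(\bm{a}^\top\bm{x})^{-\beta}. \label{eq:generating}
\end{align}
At $\beta=\alpha_0$, the right side is $-\sum_h\alpha_h\log a_h$ by \eqref{eq:euler}. Comparing coefficients proves \eqref{eq:atoms}.

The right side of \eqref{eq:generating} is analytic in $(\zeta,\beta)$ near $(0,\alpha_0)$. By \eqref{eq:euler}, its derivative in $\beta$ at $\alpha_0$ is $\E\log\sum_hx_h/a_h$. With $\bm{Z}=\diag(\phi(w))$, Cramer's rule in the orthonormal basis $(\sqrt{\bm{x}},\bm{O})$ gives
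\[
\sum_h\frac{x_h}{a_h}=\sqrt{\bm{x}}^\top(\bm{I}-\zeta\bm{Z})^{-1}\sqrt{\bm{x}}
=\frac{\det(\bm{I}-\zeta\bm{A}_{\bm{x}}(w))}{\det(\bm{I}-\zeta\bm{Z})}.
\]
The logarithm of this ratio is $\sum_{m\ge1}\frac{\zeta^m}{m}\big(\tr\bm{Z}^m-\Omega_{\bm{x}}[w^m]\big)$, which proves \eqref{eq:derivative} for $f=w^m$ with $m\ge1$. For $f=1$, both sides of \eqref{eq:derivative} equal $1$. Polarization gives the general case. \qed

\end{document}
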